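# On the Update Complexity of RLVR: Gradient Gap and the Cost of Response Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) is run on ever longer responses, and it is unclear how much length must slow it down. Suk and Duan showed that a step size of order $1/T$ is safe for responses of length $T$, and that larger steps can be catastrophic. With a Gradient Gap of at least $\Delta$, their theory gives $O(T/\Delta^2)$ updates. We determine how far this can be improved. Under their token-level regularity conditions, the minimax number of updates needed to reach success rate $1-\varepsilon$ is $\Theta(\sqrt T\log^{3/2}(1/\varepsilon)/\Delta^2)$. The lower bound covers every randomized method that uses token probabilities and scores. Deterministic methods that see only the success rate and the policy gradient undergo a phase transition: at constant accuracy, they attain the minimax rate if and only if $\Delta=O(T^{-1/2})$. For a constant gap, they need $\widetilde\Omega(T^{2/3})$ updates, and $O(T^{3/4})$ suffice.

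## 1 Introduction

RLVR post-trains a language model from one bit of feedback per response, typically with GRPO [2] or Dr. GRPO [3]. Suk and Duan [1] explained its dynamics through the *Gradient Gap*, the difference between the mean scores of correct and incorrect responses. Suppose token scores are bounded by $G$ and are $L$-Lipschitz, with $L\le G^2$. Their convergence theorem then raises the success rate from $1/2$ to $3/4$ in $O(G^2T/\Delta^2)$ updates. They also show that the underlying $1/T$ step size is sharp.

Their sharpness example, however, prescribes the update directions. It leaves open whether better directions permit much longer steps, and whether any dependence on length is unavoidable. This paper answers both questions. Our contributions are:

- **The exact cost of length:** The minimax number of updates is $\Theta(L\sqrt T\log^{3/2}(1/\varepsilon)/\Delta^2)$. The score bound $G$, which dominates the step-size threshold, plays no role.
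- **Beating linear dependence with gradients alone:** A quasi-Newton method needs $O(T^{3/4})$ policy gradients at a constant gap, in any dimension.
- **A barrier for gradient-driven methods:** Every deterministic method that uses only the success rate and its gradient needs $\widetilde\Omega(T^{2/3})$ updates. Averaging token scores into a gradient therefore costs a polynomial factor.
- **A sharp transition:** This loss is a constant factor exactly when $\Delta=O(T^{-1/2})$.

### 1.1 Related Works

The closest work is [1], from which we take the model, the log-odds potential and the martingale view of token scores. Other lower bounds for policy optimization count sampled trajectories [4, 5], count reward queries under a margin condition [6], or concern tabular natural policy gradient [7]. Ours hold with exact expectations and a known verifier. We know of no earlier bound on the oracle complexity of RLVR under a Gradient Gap.

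Our proofs use several tools from optimization. Nonconvex zero-chains and their random embedding follow Carmon et al. [8], and resisting oracles go back to [9]. Inserting quadratic chains between nonconvex links appears in minimax lower bounds [10]. Two difficulties are specific to our setting. The hard function must be the success probability of a token-regular policy, and its gap must hold throughout a whole range of success rates.

Our first algorithm is a trust-region form of the prox-linear method [11]. Our second uses a block form of Powell's symmetric update [12]. For Lipschitz Hessians of bounded nuclear norm, Liu et al. [13] find $\epsilon$-stationary points with $\widetilde O(\epsilon^{-5/3})$ gradients. They also identify the cube-root law for quadratics that is behind our exponent $2/3$. Quasi-Newton methods that learn and reuse curvature obtain faster rates with dimension-dependent factors [14, 15]. Our objective need not be twice differentiable, and our bounds are dimension-free.

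## 2 Problem Set-Up

**Language Model.** Fix a prompt. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, generates at most $T$ tokens from a finite vocabulary. The support of $\pi_\theta(\cdot\mid h)$ at each prefix $h$ does not depend on $\theta$. A verifier accepts or rejects the response, and $J(\theta)$ is the probability of acceptance. As noted in [1], a random prompt can be treated as a parameter-free first token.

**Assumption 1 (Token Regularity [1]).** Each score $g_\theta(h,o):=\nabla\log\pi_\theta(o\mid h)$ has norm at most $G$ and is $L$-Lipschitz in $\theta$.

**Gradient Gap.** Let $\boldsymbol g^+$ and $\boldsymbol g^-$ be the mean scores of accepted and rejected responses. By [1],
$$\boldsymbol g^+-\boldsymbol g^-=\frac{\nabla J}{J(1-J)}=\nabla\Lambda,\qquad \Lambda:=\log\frac J{1-J}.$$
The next assumption says that a direction with alignment at least $\Delta$ is always available.

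**Assumption 2 (Uniform Gap).** We have $J(\theta_0)=1/2$, and $\|\nabla\Lambda(\theta)\|\ge\Delta$ whenever $1/2\le J(\theta)\le1-\varepsilon/2$.

**Oracles.** An algorithm knows the verifier, $\theta_0$ and $(T,G,L,\Delta,\varepsilon)$. It queries arbitrary parameters, one at a time.

- The *token oracle* returns $\pi_\theta(o\mid h)$ and $g_\theta(h,o)$ for all $h$ and $o$. This includes everything obtainable from unlimited rollouts at $\theta$ and their token scores.
- The *gradient oracle* returns $J(\theta)$ and $\nabla J(\theta)$.

**Objective.** Let $K_{\rm tok}$ be the least $K$ such that some deterministic algorithm with the token oracle queries a point with $J\ge1-\varepsilon$ within $K$ queries, on every instance satisfying Assumptions 1 and 2. Define $K_{\rm grad}\ge K_{\rm tok}$ in the same way for the gradient oracle.

We write $\ell:=\log(1/\varepsilon)$ and work throughout in the regime
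$$G^2\ge L,\qquad T\ge T_0,\qquad e^{-T}\le\varepsilon\le\tfrac14,\qquad 0<\Delta^2\le c_0L\sqrt T.\tag{1}$$
Here $T_0$ and $c_0\le1$ are positive absolute constants. So are $c$ and $C$, which may change between occurrences. The first condition also appears in the lower bounds of [1]. The last excludes only gaps for which constant accuracy takes $O(1)$ updates.

## 3 Token-Level Analysis

### 3.1 Key Ingredients: Tilted Policies and Root Log-Odds

One token query at $\theta$ determines the *tilted policies*
$$\widetilde\pi_{\theta,s}(o\mid h)\ \propto\ \pi_\theta(o\mid h)\exp\langle s,g_\theta(h,o)\rangle .$$
We compare them with $\pi_{\theta+s}$ through the *root log-odds*
$$Z:=\operatorname{sign}(\Lambda)\big(\sqrt{1+|\Lambda|}-1\big).$$

**Lemma 1.** If $\pi'(o\mid h)\propto\pi(o\mid h)\exp\{e(h,o)\}$ with $|e(h,o)|\le\delta$ for all $h,o$, then $|Z(\pi')-Z(\pi)|\le\delta\sqrt{2T}$.

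Assumption 1 lets us take $\delta=L\|s\|^2/2$, so
$$|Z(\pi_{\theta+s})-Z(\widetilde\pi_{\theta,s})|\le L\sqrt T\,\|s\|^2.\tag{2}$$

### 3.2 Main Findings

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Theorem 1 (Convergence with Long Steps).** Set $\eta=\Delta/(8L\sqrt{T(2+\ell)})$. Let $\theta_{k+1}=\theta_k+\eta\boldsymbol w_k$, where $\boldsymbol w_k$ maximizes the success rate of $\widetilde\pi_{\theta_k,\eta\boldsymbol w}$ over $\|\boldsymbol w\|\le1$. Then some iterate has $J\ge1-\varepsilon$ within $\lceil32L\sqrt T(2+\ell)^{3/2}/\Delta^2\rceil$ updates.

This is the update scheme of [1], with a step of order $T^{-1/2}$ in place of $T^{-1}$. We do not claim that $\boldsymbol w_k$ can be computed efficiently. The theorem shows that the following lower bound is exact.

**Theorem 2 (The Square-Root Barrier).** For every randomized algorithm with the token oracle, there is an instance on which, with probability at least $3/4$, none of the first $cL\sqrt T\ell^{3/2}/\Delta^2$ queries has $J\ge1-\varepsilon$. Consequently,
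$$K_{\rm tok}\ \asymp\ \frac{L\sqrt T\,\log^{3/2}(1/\varepsilon)}{\Delta^2}.$$

**Intuition for the Lower Bound.** The verifier takes a majority vote over about $T$ tokens that share one logit. Success requires raising that logit by about $\sqrt{\ell/T}$. We hide this increase in a chain that reveals one new direction per query. The vote amplifies the logit's gradient by $\sqrt{T\ell}$, so the chain can be very flat, and hence long, while keeping a gap of $\Delta$.

## 4 Gradient-Level Analysis

We now restrict the algorithm to the policy gradient. Linear dependence on $T$ is still avoidable.

**Theorem 3 (Convergence from Gradients Alone).**
$$K_{\rm grad}\ \le\ C\,\frac{L\sqrt T\,\ell^{3/2}}{\Delta^2}+C\,\ell^{7/4}\Big(\frac{G\sqrt T}{\Delta}\Big)^{3/2}.$$
In particular, $K_{\rm grad}\asymp K_{\rm tok}$ when $\Delta\le L^2/(G^3\sqrt{T\ell})$.

**Sketch of Proof.** The curvature of $J$ splits into two parts. One has operator norm $O(L\sqrt T)$. The other has size $G^2T$, but it is bounded and Lipschitz in *nuclear norm*. We maintain an estimate of the second part. Whenever the estimate mispredicts a gradient, one extra query reduces its nuclear-norm error by a fixed amount.

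For larger gaps, gradients alone cannot attain the minimax rate.

**Theorem 4 (The Gradient Barrier).** Let $G=L=1$, $\varepsilon=1/4$ and $\Delta\le1$. Then
$$K_{\rm grad}\ \ge\ \frac{c\,T^{2/3}}{\Delta^{5/3}\,(1+\Delta\log^2T)}.$$

**Intuition for the Lower Bound.** We lengthen each link of the chain by a relay of tightly coupled coordinates. Tight coupling needs curvature, and the nuclear-norm bound limits the total available. The policy therefore uses part of each response to *estimate one of its own parameters*, a clock that records the progress of training. It spends the remaining tokens only on relays near the estimated clock.

Dividing the bounds of Theorems 3 and 4 by that of Theorem 2 locates the transition.

**Corollary 1 (Phase Transition).** In the setting of Theorem 4,
$$\max\Big\{1,\ \frac{c\,(\Delta\sqrt T)^{1/3}}{1+\Delta\log^2T}\Big\}\ \le\ \frac{K_{\rm grad}}{K_{\rm tok}}\ \le\ C\max\big\{1,(\Delta\sqrt T)^{1/2}\big\}.$$
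As $T\to\infty$, the ratio stays bounded if and only if $\Delta\sqrt T$ does.

**Implications for GRPO and Dr. GRPO.** Our hard instances have fixed response length. On them, the exact on-policy GRPO and Dr. GRPO directions are functions of $(J,\nabla J)$. Theorem 4 therefore applies to both, even with momentum, Adam, line search or any deterministic step-size rule. Theorem 2 also covers sampling, clipping, token-level credit assignment and natural gradients, with one query charged for each parameter at which the model is evaluated.

## 5 Discussion and Future Directions

Under a uniform Gradient Gap, the linear length dependence of [1] can be improved to $\sqrt T$ and no further. Three questions remain open. At a constant gap, we place the gradient-only exponent in $[2/3,3/4]$ but do not determine it. Theorem 4 is proved only for deterministic algorithms. Finally, our upper bounds use exact oracles, and we have not bounded the number of rollouts needed to implement them.

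## References

1. J. Suk, Y. Duan. On the optimization dynamics of RLVR: Gradient gap and step size thresholds. arXiv:2510.08539, 2025.
2. Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
3. Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.
4. G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
5. L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
6. A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
7. A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
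8. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Programming*, 2020 and 2021.
9. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
10. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
11. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Programming*, 2019.
12. M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, 1970.
13. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
14. R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.
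15. A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
16. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## Appendix A: Proofs of Convergence Guarantees

### A.1 Proof of Lemma 1

We first record a standard estimate. Let $X$ be a sum of at most $n$ martingale differences, each conditionally confined to an interval of length $2\delta$. Let $Y\in[0,1]$ have mean $p>0$. Jensen's inequality and Hoeffding's lemma give, for every real $\lambda$,
$$\exp\{\lambda\,\mathbb E[XY]/p\}\le\mathbb E[Ye^{\lambda X}]/p\le e^{n\lambda^2\delta^2/2}/p.$$
Optimizing over $\lambda$ yields
$$|\mathbb E[XY]|\le\delta p\sqrt{2n\log(1/p)}.\tag{3}$$

Now interpolate by $\pi^a(o\mid h)\propto\pi(o\mid h)\exp\{a\,e(h,o)\}$ for $a\in[0,1]$. The score of a response with respect to $a$ is a sum $X$ as above, with $n=T$. Apply (3) to the indicator of the less likely verdict. Its probability $p\le1/2$ satisfies $\log(1/p)\le1+|\Lambda|$, so
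$$\Big|\frac{d\Lambda}{da}\Big|\le\frac{\delta\sqrt{2T\log(1/p)}}{1-p}\le2\delta\sqrt{2T(1+|\Lambda|)}.$$
Hence $|dZ/da|\le\delta\sqrt{2T}$. ∎

### A.2 Proof of Theorem 1

Put $\gamma=\Delta/(2\sqrt{2+\ell})$, so that $\eta=\gamma/(4L\sqrt T)$. In the range of Assumption 2 we have $1+\Lambda\le2+\ell$, and thus $\|\nabla Z\|\ge\gamma$. The values of $Z$ at $J=1-\varepsilon$ and $J=1-\varepsilon/2$ differ by at least $(\log2)/(2\sqrt{2+\ell})$. By (1), this exceeds $\gamma\eta$.

Suppose $1/2\le J(\theta_k)<1-\varepsilon$. The unit-speed gradient flow from $\theta_k$ then raises $Z$ by $\gamma\eta$ within time $\eta$, without leaving the range of Assumption 2. Apply (2) at the endpoint of this flow and at $\theta_{k+1}$. The choice of $\boldsymbol w_k$ gives
$$Z(\theta_{k+1})-Z(\theta_k)\ge\gamma\eta-2L\sqrt T\eta^2=\frac{\Delta^2}{32L\sqrt T(2+\ell)}.$$
Initially $Z=0$, and the target value is at most $\sqrt{2+\ell}$. ∎

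### A.3 Tracking Curvature in Nuclear Norm

Write $\|\cdot\|_*$ for the nuclear norm. We may assume $d\ge2$ by adding an unused coordinate.

**Lemma 2.** Let $f$ be continuously differentiable, let $A(\theta)$ be symmetric matrices, and put $\mu=\gamma/(40\eta)$ for some $\gamma,\eta>0$. Suppose that whenever $f(\theta_0)\le f(\theta)<f^*$ and $\|s\|\le\eta$, we have $\|\nabla f(\theta)\|\ge\gamma$ and
$$\|\nabla f(\theta+s)-\nabla f(\theta)-A(\theta)s\|\le\mu\|s\|,\qquad\|A(\theta+s)-A(\theta)\|_*\le\mu.\tag{4}$$
Then a point with $f\ge f^*$ can be found with
$$O\Big(1+\frac{f^*-f(\theta_0)}{\gamma\eta}+\frac{\eta\|A(\theta_0)\|_*}{\gamma}\Big)$$
evaluations of $(f,\nabla f)$.

*Proof.* Let $\kappa=20\mu=\gamma/(2\eta)$ and start from $H=0$. At the current point $\theta$, choose $s$ to maximize
$$\langle\nabla f(\theta),s\rangle+\tfrac12s^\top Hs-\tfrac\kappa2\|s\|^2\quad\text{over }\|s\|\le\eta.$$
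Then $s\ne0$, because $\nabla f(\theta)\neq0$. Query $\theta+s$ and set $e=\nabla f(\theta+s)-\nabla f(\theta)-Hs$. Write $E=A(\theta)-H$.

**Case I: $\|e\|\le\kappa\|s\|/2$.** Move to $\theta+s$ and keep $H$. By (4), $\|Es\|\le(\kappa/2+\mu)\|s\|$. The maximum above is nonnegative, so integrating (4) gives
$$f(\theta+s)-f(\theta)\ge\tfrac\kappa2\|s\|^2+\tfrac12s^\top Es-\tfrac\mu2\|s\|^2\ge\tfrac\kappa5\|s\|^2 .$$
If $\|s\|<\eta$, then $\nabla f(\theta)+Hs=\kappa s$. In that case $\|\nabla f(\theta+s)\|\le3\kappa\eta/2<\gamma$, so the target has been reached. Thus every move except the last gains at least $\gamma\eta/10$. Each move increases $\|E\|_*$ by at most $\mu$.

**Case II: $\|e\|>\kappa\|s\|/2$.** Stay at $\theta$. Put $v=s/\|s\|$ and choose a unit vector $v'\perp v$ with $e\in\operatorname{span}(v,v')$. Let $\Pi$ project onto this span. One more query gives $e'=\nabla f(\theta+\eta v')-\nabla f(\theta)-\eta Hv'$. Set
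$$Y=\frac{ev^\top}{\|s\|}+\frac{e'v'^\top}{\eta},\qquad Q=(I-\tfrac12\Pi)Y,\qquad H\leftarrow H+Q+Q^\top.$$
By (4), $\|Y-E\Pi\|_*\le2\mu$. The new error is therefore within $4\mu$ of $\Pi^\perp E\Pi^\perp$ in nuclear norm.

Averaging $E$ with its conjugate by the reflection $2\Pi-I$ shows that
$$\|E\|_*\ge\|\Pi E\Pi\|_*+\|\Pi^\perp E\Pi^\perp\|_*.$$
Since $\Pi e=e$, we also have $\|\Pi E\Pi\|_*\ge\|\Pi Ev\|\ge\kappa/2-\mu=9\mu$. So $\|E\|_*$ drops by at least $5\mu$.

Case I occurs at most $1+10(f^*-f(\theta_0))/(\gamma\eta)$ times. Since $\|E\|_*\ge0$, Case II occurs at most that many times plus $\|A(\theta_0)\|_*/(5\mu)$. ∎

### A.4 Proof of Theorem 3

We use $O(\ell)$ stages, each of which halves the failure probability. Consider a stage that starts with failure probability $p\in(\varepsilon,1/2]$. We apply Lemma 2 to $f=J/p$, with a target increase of $1/2$. Assumption 2 permits $\gamma=\Delta/4$. Set
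$$\Gamma=G\sqrt{T\ell},\qquad \eta=c\min\Big\{\frac{\Delta}{L\sqrt{T\ell}},\sqrt{\frac{\Delta}{\Gamma^3}}\Big\}.$$
By (1), $\Delta\le\Gamma$, so $\eta\le c/\Gamma$.

**Moments on the failure event.** By (3), $\|\nabla\log(1-J)\|\le\sqrt2\,\Gamma$ wherever $1-J\ge p$. Hence $1-J\le2p$ on all the balls in Lemma 2. Write $\mathcal E[X]:=\mathbb E[X\mathbf 1_{\rm fail}]/p$.

A Euclidean martingale $X$ that starts at zero and has $T$ increments of norm at most $b$ satisfies $\mathbb P(\|X\|\ge x)\le2e^{-x^2/(2Tb^2)}$ [16, Theorem 3.5]. Split at $x=2b\sqrt{T\ell}$ and use Cauchy–Schwarz on the tail. Since $p\ge e^{-\ell}$, this gives
$$\mathcal E\big[\|X\|^k\big]\le C(b\sqrt{T\ell})^k,\qquad k=0,1,2,3.\tag{5}$$

**Splitting the curvature.** Let $g_t$ be the score of token $t$, and let $h_t$ be its prefix. Put $S=\sum_tg_t$ and $V_t=\mathbb E[g_tg_t^\top\mid h_t]$. Then $\nabla f=-\mathcal E[S]$. Define
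$$A=-\mathcal E\Big[SS^\top-\sum_tV_t\Big].$$
By (5), $\|A\|_*\le C\Gamma^2$.

Let dots denote derivatives along a line with unit direction $v$. They exist almost everywhere, because the scores are Lipschitz. Differentiating $\mathbb E[g_t\mid h_t]=0$ gives $\mathbb E[\dot g_t\mid h_t]=-V_tv$. The derivative of $\nabla f$ along the line is
$$-\mathcal E\big[S\langle S,v\rangle+\dot S\big]=Av-\mathcal E\Big[\sum_t(\dot g_t+V_tv)\Big].$$
The last sum is a martingale with increments of norm at most $2L$. By (5), its contribution has norm at most $CL\sqrt{T\ell}$.

Next, $\|\dot S\|\le LT$ and $\|\dot V_t\|_*\le G^3+2GL$. Using $L\le G^2$ and (5),
$$\|\dot A\|_*\le\mathcal E\Big[\|S\|(\|S\|^2+G^2T)+2LT\|S\|+T(G^3+2GL)\Big]\le C\Gamma^3.$$
Thus (4) holds provided $C(L\sqrt{T\ell}+\Gamma^3\eta)\le\Delta/(160\eta)$, which our choice of $\eta$ ensures.

Since $\eta\Gamma\le1$ and $\Delta\le\Gamma$, Lemma 2 bounds the cost of the stage by $C/(\Delta\eta)$. Multiplying by $O(\ell)$ completes the proof. ∎

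## Appendix B: Proofs of Lower Bounds

### B.1 Common Building Blocks

**Coins.** Let $\sigma$ be the logistic function. A *coin with logit $u(\theta)$* is a token $o\in\{0,1\}$ with mean $\sigma(u)$. Its score $(o-\sigma(u))\nabla u$ has norm at most $\|\nabla u\|$ and Lipschitz constant at most $\operatorname{Lip}(\nabla u)+\sup\|\nabla u\|^2/4$. We pad every response to length $T$ with deterministic tokens.

**Majority.** For odd $n$, let $M_n(u)$ be the probability that $n$ independent coins with logit $u$ have majority $1$. Differentiation and the standard central binomial bounds give
$$M_n'(u)=\frac{M_n'(0)}{\cosh(u/2)^{n+1}},\qquad M_n'(0)=\frac n{2^{n+1}}\binom{n-1}{(n-1)/2}\in\Big[\frac{\sqrt n}6,\frac{\sqrt n}4\Big].\tag{6}$$
The density $M_n'$ is log-concave, so its hazard rate is nondecreasing and at least $-(\log M_n')'$. For $u\ge0$, this yields
$$\frac{M_n'(u)}{1-M_n(u)}\ge\max\Big\{\frac{\sqrt n}3,\frac n2\tanh\frac u2\Big\},\qquad 1-M_n(u)\le\tfrac12\min\big\{e^{-u\sqrt n/3},\cosh(u/2)^{-n}\big\}.\tag{7}$$

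**Cutoffs.** Fix smooth nondecreasing functions $\psi,\varphi,\omega$ such that:

- $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ on $(0,1)$.
- $\varphi=0$ on $(-\infty,-11]$, $\varphi=15$ on $[4,\infty)$, and $\varphi'\ge1$ on $[-10,3]$.
- $\omega(y)=y$ for $y\ge-1/4$, and $\omega$ is constant on $(-\infty,-1]$.

**Lemma 3.** Suppose $F\le CN$ has a $C$-Lipschitz gradient, and let $0\le\delta\le1$. Then the gradient of $\omega(\delta+F/N)$ has norm $O(N^{-1/2})$ and Lipschitz constant $O(1/N)$.

*Proof.* Smoothness gives $\|\nabla F\|^2\le2C(\sup F-F)$, which is $O(N)$ where $F\ge-2N$. Elsewhere the composition is locally constant. Now apply the chain rule. ∎

### B.2 Token-Level Lower Bound (Proof of Theorem 2)

Rescale $\theta$ so that $L=1$ and $G\ge1$. Let $n$ be the largest odd integer below $T$, so that $T\le3n$. Set
$$N=\lfloor c_1\sqrt n\,\ell^{3/2}/\Delta^2\rfloor,\qquad U=6\sqrt{\ell/n}<11,\qquad\delta=\tfrac1{180},\qquad r=\sqrt{C_1U/N}.$$
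We choose $C_1$ large, then $c_1$ small, and then $c_0$ small. In particular, $N$ is large.

**Construction.** Let $d=1800N^3$, and take orthonormal vectors $v_1,\dots,v_N$ perpendicular to the first basis vector $e_1$. Write $x=\theta/r$, $x_i=\langle v_i,x\rangle$ and $x_0=2$. With $R=(\|x\|-15\sqrt N)_+$, define
$$F(x)=\sum_{i=1}^N\psi(x_{i-1}-1)\varphi(x_i)-\frac12\sum_{i=1}^N(-1-x_i)_+^2-\frac12R^2.$$
The policy emits $n$ coins with logit $u=U\omega(\delta+F/N)$. The verifier accepts if their majority is $1$. Take $\theta_0$ to be the positive multiple of $e_1$ at which $F=-\delta N$. It does not depend on the $v_i$, and $J(\theta_0)=1/2$.

**Regularity.** We have $F\le15N$. The first sum has a tridiagonal Hessian with bounded entries in the coordinates $x_i$. The other two terms are multiples of squared distances to convex sets. So Lemma 3 applies, and $\|\nabla_\theta u\|^2+\operatorname{Lip}(\nabla_\theta u)\le C/C_1$. Assumption 1 follows.

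**Success levels.** We have $\log\cosh(3y)>y^2$ for $0<y\le\sqrt3$. Taking $y=\sqrt{\ell/n}$ in (7) shows that $F\ge N$ implies $J>1-\varepsilon/2$.

If instead $F\le\delta N$, then $u\le2\delta U$. Comparing with fair coins through Lemma 1 gives $Z\le\delta U\sqrt{2T}\le0.1\sqrt\ell$. But $J\ge1-\varepsilon$ requires $Z\ge\sqrt\ell-1\ge0.15\sqrt\ell$. So $F\le\delta N$ implies $J<1-\varepsilon$.

**Uniform gap.** It suffices to consider $-\delta N\le F<N$, where $\|x\|\le21\sqrt N$. Put $x^*=5\sum_iv_i$. The derivative of the first sum in $x_i$ is nonnegative, and it vanishes for $x_i\ge4$. Therefore
$$\langle\nabla F,x^*-x\rangle\ \ge\ \sum_i(-1-x_i)_+^2+R\,(\|x\|-5\sqrt N)\ \ge\ -2F.\tag{8}$$

We claim that $\|\nabla F\|\ge1/4$. If $R\ge1/2$, this follows from (8) and $\|x^*-x\|\le2(\|x\|-5\sqrt N)$. If $R<1/2$, some $x_i$ is below $2$, since otherwise $F\ge12N-1/8$. For the first such $i$,
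$$\langle\nabla F,v_i\rangle\ge\varphi'(x_i)+(-1-x_i)_+-R\ge\tfrac12.$$

By (7),
$$\|\nabla_\theta\Lambda\|\ge\max\Big\{\frac{\sqrt n}3,\frac n2\tanh\frac u2\Big\}\,\frac{U}{Nr}\,\|\nabla F\|.$$
If $F\ge-\delta N/2$, then $u\ge\delta U/2$, and the right side is at least $cn^{1/4}\ell^{3/4}/\sqrt N\ge\Delta$. Otherwise (8) gives $\|\nabla F\|\ge\delta\sqrt N/26$, and the right side is at least $c\sqrt{nU}\ge cn^{1/4}\ge\Delta$. Assumption 2 holds.

**One direction per query.** Draw the frame $(v_i)$ uniformly. Let $F_k$ be $F$ with both sums truncated at $i=k$. Consider a simulated run in which query $k$ is answered by the policy built from $F_k$. The $k$-th query $x^{(k)}$ depends only on $v_1,\dots,v_{k-1}$ and the algorithm's random seed.

Given these, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality,
$$\mathbb P\big(\|x^{(k)}\|\le21\sqrt N,\ |\langle v_i,x^{(k)}\rangle|\ge1\big)\le\frac{441N}{d-N}.$$
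With probability at least $3/4$, none of these events occurs for $k\le i\le N$. Each simulated query is then of one of two kinds.

- If $\|x^{(k)}\|\le21\sqrt N$, then $F=F_k\le15k$ near it.
- Otherwise $F$ and $F_k$ are both below $-2N$ near it, so both logits equal the same constant.

In either case the true oracle gives the simulated answer, so the two runs coincide. The first $\lfloor\delta N/15\rfloor$ queries thus have $F\le\delta N$ and miss the target. Averaging over frames gives a fixed hard instance. ∎

### B.3 Gradient-Level Lower Bound (Proof of Theorem 4)

Let $n$ be the largest odd integer with $3n+5\le T$. Put
$$N=\lfloor c_2\sqrt n/\Delta^2\rfloor,\qquad r=(N\sqrt n)^{-1/2}.$$
Let $\nu$ be the largest odd integer at most $\min\{n,(r\log^2T)^{-2}\}$, and set
$$W=\frac1{r\sqrt\nu},\qquad m=\lfloor N^{1/3}/W\rfloor.$$
The constants in the regularity and gap estimates below do not depend on $c_2$. We fix $c_2$ afterwards, and then take $T_0$ large. Thus $N$ is large, $r\le1/4$, $\nu\ge T^{1/3}$ and $W\ge\log^2T$.

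Since $W\asymp\Delta^{-1}+\log^2T$, it suffices to prove $K_{\rm grad}\ge cN^{4/3}/W$. For $m<2$ this follows from Theorem 2, so assume $m\ge2$. Then $N^{1/3}\ge W\ge N^{1/2}n^{-1/4}$, which gives $N\le T^{3/2}$.

#### B.3.1 Construction

**Coordinates.** Write $\theta/r=x=(\tau,z_1,\dots,z_N)$. The scalar $\tau$ is the *clock*, and $z_j=(a_j,y_{j,1},\dots,y_{j,m-1},b_j)$ is the $j$-th *relay*. Put $y_{j,0}=a_j/\sqrt m$, $y_{j,m}=b_j/\sqrt m$ and $\xi_{j,i}=y_{j,i}-y_{j,i-1}$. By Cauchy–Schwarz,
$$\sum_{i=1}^m\xi_{j,i}^2\ge\frac{(a_j-b_j)^2}{m^2}.\tag{9}$$
All $\xi_{j,i}$ vanish when $z_j$ equals $z^*:=5(1,m^{-1/2},\dots,m^{-1/2},1)$. Note that $\|z^*\|<9$.

**The chain.** Set $b_0=1$ and $a_{N+1}=0$. Let $\chi_j=2\psi(a_j-2)-1$ for $1\le j\le N$, with $\chi_j=1$ for $j\le0$ and $\chi_j=-1$ for $j>N$. Define
$$F_0=\sum_{j=1}^N\big[\psi(b_{j-1})+\psi(a_{j+1}-1)\big]\varphi(a_j)+\sum_{j\in\mathbb Z}\Big[\chi_j\,\psi\Big(\frac{\tau-j}2\Big)-\mathbf 1_{j\le0}\Big],$$
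$$F=F_0-F_0(0)-\frac12\sum_{j=1}^N(\|z_j\|-9)_+^2 .$$
The sum over $\mathbb Z$ has finitely many nonzero terms, and only $j\in(\tau-2,\tau)$ contribute to derivatives in $\tau$. So each row of $\nabla^2F_0$ has $O(1)$ nonzero entries, all bounded. Hence $\nabla F$ is $C$-Lipschitz, and $F\le CN$. The derivative of $F_0$ in any $a_j$ or $b_j$ is nonnegative, and it vanishes when that coordinate is at least $4$.

**The policy.** A parameter-free first token selects a *vote* with probability $0.9$ and an *audit* otherwise. A vote emits $n$ coins with logit $u=24\,\omega(F/N)/\sqrt n$, and is accepted if their majority is $1$. An audit has three steps.

1. *Read the clock.* Emit $I\in\{0,\dots,\lfloor rN\rfloor\}$ with softmax logits $-\sqrt{1+(r\tau-I)^2}$. Then emit $\nu$ coins with logit $r\tau-I$, and let $\hat p$ be their average.
2. *Select a relay.* If $|\sigma^{-1}(\hat p)|\le2$, put $\hat\tau=(I+\sigma^{-1}(\hat p))/r$ and emit a uniform integer $j$ within $11W$ of $\hat\tau$. If the condition fails or $j\notin\{1,\dots,N\}$, emit a fair coin that decides acceptance, and stop.
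3. *Test it.* Emit a uniform $i\in\{1,\dots,m\}$, followed by two groups of $\nu$ coins with logit $r\xi_{j,i}$. The response is accepted if the two majorities disagree.

Both $r\tau$ and $r\xi_{j,i}$ are linear forms in $\theta$ of norm at most $\sqrt2$. Together with Lemma 3, this gives Assumption 1 with absolute constants.

Let $p_j(\tau)$ be the probability that an audit selects relay $j$. Put
$$q(\xi)=2\big(M_\nu(r\xi)-\tfrac12\big)^2,\qquad P_j=\frac{p_j(\tau)}m\sum_{i=1}^mq(\xi_{j,i}),\qquad P=\sum_{j=1}^NP_j\in[0,\tfrac12].$$
Then
$$J=0.9\,M_n(u)+0.1\,(\tfrac12-P),\tag{10}$$
and $J=1/2$ at $\theta_0=0$.

#### B.3.2 Properties of the Audit

We have $q'(0)=0$, and $\xi q'(\xi)\ge0$ for all $\xi$. For $|\xi|\le20$, we have $|r\xi|\le\nu^{-1/2}$, so (6) gives
$$q(\xi)\asymp\xi q'(\xi)\asymp\xi^2/W^2.\tag{11}$$

The selection is localized near the clock:
$$p_j(\tau)\ge\frac cW\ \text{ if }|j-\tau|\le2,\qquad\sum_{|j-\tau|>CW\sqrt{\log T}}p_j(\tau)\le2T^{-4}.\tag{12}$$
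For the first bound, the choice $I=\lfloor rj\rfloor$ has $|r\tau-I|\le3/2$, and so has probability at least $c$. Given this choice, Chebyshev's inequality puts $\hat p$ within $\nu^{-1/2}$ of its mean with probability at least $3/4$. Since $\sigma'\ge1/10$ on $[-2,2]$, the condition in step 2 then holds and $|\hat\tau-\tau|\le10W$. So $j$ is one of the $O(W)$ candidates.

For the second bound, Hoeffding's inequality puts $\hat p$ within $\sqrt{2\log T/\nu}$ of its conditional mean, except with probability $2T^{-4}$. If the condition in step 2 also holds, then $|\hat\tau-\tau|\le CW\sqrt{\log T}$.

Finally, $P$ is the mean of a $[0,1]$-valued function of the $\nu+1$ tokens in step 1, and this function does not depend on $\tau$. The scores of these tokens in $\tau$ lie in intervals of length $2r$. By (3),
$$|\partial_\tau P|\le\frac2WP\sqrt{\log(1/P)}\le\frac4W(P+T^{-4})\sqrt{\log T}.\tag{13}$$

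#### B.3.3 Checking the Uniform Gap

Suppose $J\ge1/2$. By (10), $F\ge0$. Hence $0\le u\le C/\sqrt n$, and $M_n'(u)\asymp\sqrt n$ by (6). It follows that
$$\nabla_xJ=\frac{\nabla F-\lambda\nabla P}{10\lambda},\qquad\lambda:=\frac{N\sqrt n}{216\,M_n'(u)}\asymp N.$$
Let $\zeta<1/19$ be a small absolute constant. We show that $\|\nabla F-\lambda\nabla P\|\le\zeta$ forces $J>7/8$. Let $\zeta_j$ be the norm of the $z_j$-block of this vector, so that $\sum_j\zeta_j^2\le\zeta^2$.

**Step 1: Bounding each relay.** Pairing the $z_j$-block with $z^*-z_j$ gives
$$\zeta_j(\|z_j\|+9)\ \ge\ \partial_{a_j}F_0+(\|z_j\|-9)_+^2+\frac{\lambda p_j}m\sum_i\xi_{j,i}\,q'(\xi_{j,i}).$$
All three terms on the right are nonnegative. Since $\zeta_j<1/19$, the middle term forces $\|z_j\|<10$. Each term is therefore at most $19\zeta_j$. By (11),
$$P_j\le C\zeta_j/N.\tag{14}$$

**Step 2: Locating the frontier.** Step 1 gives $\partial_{a_j}F_0<1$ and $a_j>-10$. By the choice of $\varphi$,
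$$b_{j-1}\ge1\ \text{ or }\ a_{j+1}\ge2\quad\Longrightarrow\quad a_j>3.\tag{15}$$
In particular, $a_1>3$. Let $k$ be the largest index with $a_k\ge2$. By (15), $a_j>3$ for all $1\le j<k$. Thus $\chi_j=1$ for $j<k$, and $\chi_j=-1$ for $j>k$.

**Step 3: The clock is at the frontier.** By (12), (14) and Cauchy–Schwarz,
$$P\le\frac{C\zeta}N\big(W\sqrt{\log T}\big)^{1/2}+2T^{-4}.$$
Insert this into (13), using $W\ge\log^2T$ and $N\le T^{3/2}$. We obtain
$$|\partial_\tau F|\le\zeta+\lambda|\partial_\tau P|\le C(\zeta+T^{-2}).$$
If $\tau\le k$ or $\tau\ge k+2$, all the $\chi_j$ that contribute to $\partial_\tau F$ equal the same value $\pm1$. Then $|\partial_\tau F|=\frac12\sum_j\psi'((\tau-j)/2)\ge c$, a contradiction. Hence $k<\tau<k+2$.

**Step 4: The frontier is at the end.** By (12), $p_k\ge c/W$. Combining (9), (11) and (14) with $m^3W^3\le N$ gives
$$\frac{C\zeta}N\ge P_k\ge\frac{c\,(a_k-b_k)^2}{m^3W^3}\ge\frac{c\,(a_k-b_k)^2}N.$$
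For small $\zeta$, this yields $b_k\ge a_k-1\ge1$. If $k<N$, then (15) gives $a_{k+1}>3$, contradicting the choice of $k$. So $k=N$.

The second sum in $F_0$ is now at least $N-4$. Hence $F\ge N-C-10\zeta N\ge N/2$, and $u\ge12/\sqrt n$. By (7) and (10),
$$J\ge0.9\,(1-e^{-4}/2)>7/8.$$

We conclude that whenever $1/2\le J\le7/8$,
$$\|\nabla_\theta\Lambda\|\ge\frac{4\|\nabla_xJ\|}r\ge\frac c{Nr}=\frac{c\,n^{1/4}}{\sqrt N}.$$
Rescaling $\theta$ by an absolute constant gives $G=L=1$. Taking $c_2$ small then gives Assumption 2.

#### B.3.4 Counting Queries

Number the $D=N(m+1)$ relay coordinates in their natural order. Suppose all those numbered $k$ or higher vanish. Then $J$ has zero derivative in every coordinate numbered above $k$. For $P$, this holds because each $\xi_{j,i}$ involves only adjacent coordinates and $q'(0)=0$. For $F$, it holds because $\psi$ and $\psi'$ vanish on $(-\infty,0]$, and the penalty on $z_j$ has gradient parallel to $z_j$.

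Embed the instance in $\mathbb R^{2D+1}$ along orthonormal vectors $v_0,\dots,v_D$, where $v_0$ carries the clock. This preserves both assumptions. Fix $v_0$ and a deterministic algorithm. At its $k$-th query, choose $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to all queries so far.

All later vectors are also orthogonal to this query, so its relay coordinates numbered $k$ or higher vanish. The oracle's answer thus depends only on $v_0,\dots,v_k$. The process is therefore consistent and defines a single instance.

At each of the first $K\le D$ queries, all relays beyond $\lceil K/m\rceil$ vanish. The definition of $F$ then gives $F\le C(K/m+1)$. For $K\le cNm$, this is at most $N/24$. By (6) and (10), $M_n(u)\le3/4$ and $J\le0.725<3/4$. Hence
$$K_{\rm grad}\ge cNm\ge\frac{cN^{4/3}}W\ge\frac{c\,T^{2/3}}{\Delta^{5/3}(1+\Delta\log^2T)}.\qquad∎$$
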